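\documentclass[a4paper,11pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fin}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{Sharp Marcinkiewicz--Zygmund strong laws for weighted empirical distribution functions and plug-in estimators under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Marcinkiewicz--Zygmund strong law of large numbers (MZ-SLLN) is proved for the empirical distribution function of $\alpha$-mixing data in weighted sup-norms. The only assumption is the integral condition under which Rio obtained the MZ-SLLN for a single sample mean. For every mixing rate, every nondegenerate marginal distribution and every weight function, this condition is also necessary for the law to hold for all sequences with that rate and marginal. For the unweighted norm and $\alpha(n)=O(n^{-\vartheta})$, the known requirement $\vartheta>2r$ for the rate $o(n^{-r})$ is lowered to the optimal one, $\vartheta>r/(1-r)$. The results extend to general normalizing sequences and to classes of functions whose bracketing numbers are polynomial uniformly in the underlying measure. They yield almost sure rates for L-statistics, quantiles and coherent risk measures.
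\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be real random variables on $(\Omega,\mathcal F,\pr)$ with a common distribution function $F$, and write $\widehat F_n:=\frac1n\sum_{i=1}^n\one_{[X_i,\infty)}$. A characteristic $T(F)$ of the unknown distribution is commonly estimated by $T(\widehat F_n)$. For many functionals $T$ the error of this estimator is at most a multiple of a power of
\[
 \|\widehat F_n-F\|_\phi:=\sup_{t\in\R}|\widehat F_n(t)-F(t)|\,\phi(t).
\]
Here $\phi$ is a \emph{weight function}: it is continuous and strictly positive, and for some $x_\phi\in\R$ it is nonincreasing to the left of $x_\phi$ and nondecreasing to the right of $x_\phi$. Unbounded weights are needed as soon as $T$ is sensitive to the tails of $F$. Z\"ahle \cite{Z} used this observation to reduce MZ-SLLNs for plug-in estimators to the statement
\begin{equation}\label{mz}
 n^r\|\widehat F_n-F\|_\phi\longrightarrow0\qquad\pr\text{-a.s.}
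\end{equation}
For $r\in[0,\frac12)$ he proved \eqref{mz} in the case $\phi\equiv1$, assuming that the data are $\alpha$-mixing with $\alpha(n)=O(n^{-\vartheta})$ for some $\vartheta>2r$. For unbounded weights and $\alpha$-mixing data he obtained only $r=0$, and he left the case $r>0$ open.

This article determines the exact condition on $F$, $\phi$ and the mixing rate that guarantees \eqref{mz} for a given $r\in(0,\frac12)$. Section~\ref{sec:edf} states this result, together with the maximal inequality behind it and a version for classes of functions and general normalizations. Section~\ref{sec:plug} treats plug-in estimators. The theorems of Section~\ref{sec:edf} are proved in Sections~\ref{sec:p1}--\ref{sec:p3}.

\section{Strong laws for $\widehat F_n$}\label{sec:edf}

For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\pr[A\cap B]-\pr[A]\pr[B]|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficients of $(X_i)$ are
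\[
 \alpha(n):=\sup_{k\ge1}\alpha\big(\sigma(X_1,\ldots,X_k),\sigma(X_{k+n},X_{k+n+1},\ldots)\big),\qquad n\in\N.
\]
Stationarity is not assumed. A \emph{rate} is a nonincreasing sequence $(a(n))_{n\ge0}$ with $a(0)=1$ and $a(n)\to0$. Its inverse is
\[
 \ell(u):=\min\{n\in\N:a(n)\le u\},\qquad u\in(0,1).
\]
For a random variable $\xi$ we set $Q_\xi(u):=\inf\{t\ge0:\pr[|\xi|>t]\le u\}$. Thus
\begin{equation}\label{inv}
 \ell(u)>n\iff u<a(n),\qquad\quad Q_\xi(u)>t\iff u<\pr[|\xi|>t].
\end{equation}

\begin{theorem}\label{main}
Let $F$ be a distribution function, $\phi$ a weight function, $(a(n))$ a rate and $r\in(0,\frac12)$. Put $Q:=Q_{\phi(X)}$, where $X$ has distribution function $F$, and consider the condition
\begin{equation}\label{cond}
 \int_0^1\ell(u)^{r/(1-r)}\,Q(u)^{1/(1-r)}\,du<\infty.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{cond} holds, then \eqref{mz} holds for every sequence $(X_i)$ with common distribution function $F$ and $\alpha(n)\le a(n)$ for all $n\in\N$.
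\item[(ii)] If \eqref{cond} fails and $dF$ is not a point mass, then there is a strictly stationary sequence $(X_i)$ with marginal $F$ and $\alpha(n)\le a(n)$ for all $n\in\N$ such that $\limsup_{n}n^r\|\widehat F_n-F\|_\phi=\infty$ $\pr$-a.s.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
Put $p:=1/(1-r)\in(1,2)$, so that the integrand in \eqref{cond} is $\ell^{p-1}Q^p$.

(a) For $\phi\equiv1$, condition \eqref{cond} is equivalent to $\sum_nn^{p-2}a(n)<\infty$. For $a(n)\asymp n^{-\vartheta}$ this means $\vartheta>r/(1-r)$. Since $r/(1-r)<2r$, Theorem~2.2 of \cite{Z} is improved for every $r\in(0,\frac12)$. If $\vartheta=\frac12$, for instance, the admissible range grows from $r<\frac14$ to $r<\frac13$, and $r=\frac13$ is impossible in general.

(b) Suppose that $\int\phi^m\,dF<\infty$ for some $m>p$ and that $a(n)=O(n^{-\vartheta})$. By H\"older's inequality, \eqref{cond} holds if $\vartheta>r/(1-r-1/m)$.

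(c) For independent data one can take $\ell\equiv1$. Then \eqref{cond} becomes $\int\phi^p\,dF<\infty$, and part (i) is Theorem~2.1 of \cite{Z}.\fin
\end{remark}

Condition \eqref{cond} is due to Rio \cite{R95}. He showed that it implies the MZ-SLLN for the real-valued sums $\sum_{i\le n}\phi(X_i)$, and that it cannot be improved for power-type mixing rates. Bounded mixing sequences had been studied earlier by Berbee \cite{B}. Part (i) therefore says that the supremum over $t$ requires no extra assumption, not even a logarithmic factor. Part (ii) needs no regularity of the rate or of the tails.

For $\widehat F_n-F$, results of Rio's type are known in integral norms. Dedecker and Merlev\`ede obtained strong laws in $L^q$-norms \cite{DM07}, and deviation and moment inequalities for the $L^1$-Wasserstein distance \cite{DM17}. Their dependence coefficients are weaker than $\alpha(n)$, but these norms do not control the sup-norm at the same rate. Weighted sup-norms are treated in \cite{SY} and, for geometric mixing rates, in the recent article \cite{DKMW}. Both concern weak convergence at the scale $n^{-1/2}$. Expected suprema of empirical processes with nonsummable $\beta$- or $\rho$-mixing coefficients are bounded in \cite{DeMu}. We know of no earlier improvement of the threshold $\vartheta>2r$ for $\alpha$-mixing data.

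Theorem~\ref{main} is a special case of a result on classes of functions. Let the $X_i$ now take values in an arbitrary measurable space $E$, with common law $P$. Let $\G$ be a countable class of $P$-integrable functions, and let $H:E\to[0,\infty)$ be measurable with $|f|\le H$ for all $f\in\G$. We write $\mu f:=\int f\,d\mu$ and use the following bracketing condition, with constants $A,v\ge1$.
\begin{itemize}
\item[(B)] For every finite measure $\mu$ on $E$ with $\mu H<\infty$ and every $\varepsilon\in(0,1]$, the class $\G$ can be partitioned into at most $A\varepsilon^{-v}$ cells $\G_c$ such that $\mu\big(\sup_{f,g\in\G_c}|f-g|\big)\le\varepsilon\,\mu H$ for each $c$.
\end{itemize}
Section~\ref{sec:p1} verifies (B) for weighted half-lines, and for orthants, half-spaces and balls in $\R^d$. Denote by $\|\cdot\|$ the sup-norm over $\G$, and set
\[
 S_n(f):=\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad S_n^*:=\max_{l\le n}\|S_l\|.
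\]
Given a rate $(a(n))$, we put $Q:=Q_{H(X_1)}$, $R:=\ell\,Q$ and
\[
 \Psi_s(x):=x^{-s}\int_0^1\big(R(u)\wedge x\big)^{s-1}Q(u)\,du,\qquad x>0,\ s\in(1,2].
\]

\begin{theorem}\label{max}
Assume (B), $PH<\infty$, and $\alpha(n)\le a(n)$ for all $n\in\N$. For every $s\in(1,2)$ there is a constant $C$, depending only on $A,v,s$, such that
\[
 \pr[S_n^*>x]\le C\,n\,\Psi_s(x)\qquad\text{for all }n\in\N,\ x>0.
\]
\end{theorem}

The bound has the same form as the one given for the Wasserstein distance in \cite[Proposition 3.4]{DM17}. It is proved in Section~\ref{sec:p2}. The argument in \cite{Z} rests on second moments of $\|S_n\|$. When the mixing coefficients are not summable, these moments can be dominated by rare long runs of dependent observations, and so we work with probabilities instead.

Theorem~\ref{max} leads to an integral test for general normalizations. We call $\psi:[0,\infty)\to[0,\infty)$ \emph{admissible} if $\psi(0)=0<\psi(1)$ and there are $1<p_1\le p_2<2$ such that $\psi(x)/x^{p_1}$ is nondecreasing and $\psi(x)/x^{p_2}$ is nonincreasing on $(0,\infty)$. Such a function is an increasing bijection of $[0,\infty)$.

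\begin{theorem}\label{test}
Let $(a(n))$ be a rate, let $\psi$ be admissible, and put
\[
 b_n:=\psi^{-1}(n),\qquad \mathcal I_\psi:=\int_0^1\frac{\psi(R(u))}{\ell(u)}\,du.
\]
\begin{itemize}
\item[(i)] Assume (B) and $\mathcal I_\psi<\infty$. Then every sequence $(X_i)$ with common law $P$ and $\alpha(n)\le a(n)$ for all $n\in\N$ satisfies
\[
 S_n^*/b_n\longrightarrow0\quad\pr\text{-a.s.}\qquad\text{and}\qquad\ex[\psi(S_n^*)]\le C\,n\,\mathcal I_\psi,
\]
where $C$ depends only on $A,v,p_1,p_2$.
\item[(ii)] Assume $\mathcal I_\psi=\infty$ and $\sup_{f\in\G}|f-Pf|\ge c_0H$ for some $c_0>0$. Then there is a strictly stationary sequence $(X_i)$ with marginal $P$ and $\alpha(n)\le a(n)$ for all $n\in\N$ such that $\limsup_n\|S_n\|/b_n=\infty$ $\pr$-a.s.
\end{itemize}
\end{theorem}

By Lemma~\ref{half} below, Theorem~\ref{test} applies to $\|S_n\|=n\|\widehat F_n-F\|_\phi$ with $H=\phi$. It thus also identifies the logarithmic correction at the critical exponent.

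\begin{example}
Let $\phi\equiv1$ and $a(n)\asymp n^{-\vartheta}$ with $\vartheta\in(0,1)$. For $\gamma>0$ and large $c$, the function $\psi(x):=x^{1+\vartheta}(\log(c+x))^{-\gamma}$ is admissible. Near $u=0$ the integrand of $\mathcal I_\psi$ is of order $u^{-1}|\log u|^{-\gamma}$. Hence $\alpha(n)\le a(n)$ implies
\[
 \|\widehat F_n-F\|_\infty=o\big(n^{-\vartheta/(1+\vartheta)}(\log n)^{\gamma/(1+\vartheta)}\big)\qquad\pr\text{-a.s.}
\]
for every $\gamma>1$. For $\gamma=1$ and any nondegenerate $F$, there is a stationary sequence for which this fails even with $O$ in place of $o$. Theorem~2.2 of \cite{Z} gives $o(n^{-r})$ for $r<\vartheta/2$ in this situation.\fin
\end{example}

\section{Strong laws for $T(\widehat F_n)$}\label{sec:plug}

Suppose that $|T(F_n)-T(F)|=O(\|F_n-F\|_\phi^\beta)$ along every sequence of empirical distribution functions with $\|F_n-F\|_\phi\to0$. Then \eqref{cond} implies $n^{r\beta}|T(\widehat F_n)-T(F)|\to0$ $\pr$-a.s. This is the reduction used in \cite{Z} for L-, V- and risk functionals. We spell out two consequences.

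\subsection{L-functionals and coherent risk measures}

Let $\mathcal K$ be a nonempty set of nondecreasing functions $K$ on $[0,1]$ with $K(0)=0$ and $K(1)=1$. Assume that for some $C>0$ and $\beta'\in[0,1)$
\begin{equation}\label{kernel}
 |K(t)-K(u)|\le C\,(u(1-u))^{-\beta'}|t-u|,\qquad K\in\mathcal K,\ t\in[0,1],\ u\in(0,1).
\end{equation}
Define
\[
 \mathcal L_K(F):=\int_0^\infty\big(1-K(F(x))\big)\,dx-\int_{-\infty}^0K(F(x))\,dx,\qquad\mathcal R:=\sup_{K\in\mathcal K}\mathcal L_K.
\]
For convex $K$, a comparison of chord slopes shows that \eqref{kernel} follows from $1-K(u)\le C(1-u)^{1-\beta'}$. Law-invariant coherent risk measures are suprema of L-functionals with convex kernels; see \cite[Section 3.2]{Z}, where the last bound is verified for risk measures based on one-sided moments.

\begin{theorem}\label{L}
Assume \eqref{kernel}. Let $F$ be continuous with $0<F<1$ and $F(-x)+1-F(x)=O(x^{-\kappa})$ as $x\to\infty$, and let $\alpha(n)=O(n^{-\vartheta})$, where $\kappa,\vartheta>0$. If $r\in(0,\frac12)$ and
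\[
 r<\frac{\vartheta}{1+\vartheta}\Big(1-\beta'-\frac1\kappa\Big),
\]
then $n^r\sup_{K\in\mathcal K}|\mathcal L_K(\widehat F_n)-\mathcal L_K(F)|\to0$ and $n^r|\mathcal R(\widehat F_n)-\mathcal R(F)|\to0$ $\pr$-a.s.
\end{theorem}

\begin{proof}
Since $\kappa(1-\beta')>1$, inequality \eqref{kernel} with $t\in\{0,1\}$ shows that $\sup_K|\mathcal L_K(F)|<\infty$. Choose $\gamma$ with $\beta'+1/\kappa<\gamma<1-r-r/\vartheta$, and let $\phi:=(F(1-F))^{-\gamma}$. Then $Q(u)\le(4/u)^\gamma$, and we can take $\ell(u)=O(u^{-1/\vartheta})$. So \eqref{cond} holds. By \eqref{kernel},
\[
 \sup_{K\in\mathcal K}|\mathcal L_K(\widehat F_n)-\mathcal L_K(F)|\le C\,\|\widehat F_n-F\|_\phi\int_\R\big(F(x)(1-F(x))\big)^{\gamma-\beta'}dx.
\]
The integral is finite, and the left-hand side dominates $|\mathcal R(\widehat F_n)-\mathcal R(F)|$. Now apply Theorem~\ref{main}.
\end{proof}

For $\alpha$-mixing data, \cite[Theorem 3.4 and Section 3.2]{Z} give consistency of these estimators without a rate. As $\vartheta\to\infty$, the range of $r$ in Theorem~\ref{L} increases to the range found for independent data in \cite[Example 3.5]{Z}.

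\subsection{Quantiles}

The next result weakens the assumption $\vartheta>2r$ of \cite[Theorem 3.6]{Z}. We write $F^\leftarrow(y):=\inf\{x:F(x)\ge y\}$.

\begin{theorem}
Let $r\in(0,\frac12)$ and $\sum_nn^{(2r-1)/(1-r)}\alpha(n)<\infty$. If $y\in(0,1)$ and $F$ has a positive derivative at $F^\leftarrow(y)$, then $n^r|\widehat F_n^\leftarrow(y)-F^\leftarrow(y)|\to0$ $\pr$-a.s.
\end{theorem}

\begin{proof}
Let $x:=F^\leftarrow(y)$ and $\varepsilon>0$. By Remark~\ref{rem}(a), almost surely $\widehat F_n(x\pm\varepsilon n^{-r})=y\pm\varepsilon F'(x)n^{-r}+o(n^{-r})$. Hence $|\widehat F_n^\leftarrow(y)-x|\le\varepsilon n^{-r}$ for all large $n$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:p1}

Theorem~\ref{main} follows from Theorem~\ref{test} with $\psi(x)=x^{1/(1-r)}$ and the following lemma. Note that $c_0>0$ in the lemma unless $P$ is a point mass.

\begin{lemma}\label{half}
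Let $\G$ consist of the functions $\phi(t)\one_{(-\infty,t]}$ for rational $t\le x_\phi$ and $\phi(t)\one_{(t,\infty)}$ for rational $t>x_\phi$. Then $\|S_n\|=n\|\widehat F_n-F\|_\phi$, and (B) holds with $H=\phi$, $A=18$, $v=2$. Moreover $\sup_{f\in\G}|f-Pf|\ge c_0\phi$ with $c_0:=\frac12(1-\max_xP\{x\})$.
\end{lemma}

\begin{proof}
The first claim follows from right-continuity. For the last one, note that
\[
 \sup_{f\in\G}|f(x)-Pf|=\sup_{t\in\R}\phi(t)\,|\one_{\{x\le t\}}-F(t)|\ge\phi(x)\max\{1-F(x),F(x-)\}\ge c_0\phi(x).
\]
To check (B) we may assume $\mu\phi>0$. Define a probability measure by $d\nu:=\phi\,d\mu/\mu\phi$. For $t\le x_\phi$ we have $\phi(t)\one_{(-\infty,t]}=\phi\,g_th_t$ with $g_t:=\one_{(-\infty,t]}$ and $h_t:=1\wedge(\phi(t)/\phi)$. Each of the families $(g_t)$ and $(h_t)$ is $[0,1]$-valued and totally ordered pointwise. Group the indices $t$ according to the pair $(\lfloor2\nu g_t/\varepsilon\rfloor,\lfloor2\nu h_t/\varepsilon\rfloor)$. This gives at most $9\varepsilon^{-2}$ groups. By monotone convergence, $\nu(\sup_tg_t-\inf_tg_t)\le\varepsilon/2$ within each group, and likewise for $h_t$. So the oscillation of $\phi g_th_t$ within a group has $\mu$-integral at most $\varepsilon\,\mu\phi$. For $t>x_\phi$ use $g_t:=\one_{(t,\infty)}$.
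\end{proof}

\begin{remark}
An orthant indicator in $\R^d$ is a product of $d$ factors from totally ordered families. The same argument therefore gives (B) for orthants, with $H\equiv1$ and $v=d$.

Condition (B) with $H\equiv1$ also holds for any countable family of sets $\{x\in\R^d:\langle\theta,x\rangle>0\}$. Hence it holds for half-spaces and balls, by the lifting $x\mapsto(1,x,|x|^2)$. We recall the argument, which comes from computational geometry; see \cite{C,BKMS}. Let $\mu$ be a probability measure. For a set $\Theta$ of at most $d$ vectors, let $D_\Theta$ be the set of $x$ such that $\langle\theta',x\rangle>0>\langle\theta'',x\rangle$ for some $\theta',\theta''\in\Theta$. The sets $D_\Theta$ form a Vapnik--Chervonenkis class. So there is a set $\mathcal N$ of at most $C_d\varepsilon^{-2}$ points, which we may take to span $\R^d$, that meets every $D_\Theta$ of measure greater than $\varepsilon$. The hyperplanes $x^\perp$, $x\in\mathcal N$, cut $\R^d$ into pointed closed cones, with at most $2|\mathcal N|^{d-1}$ extreme rays in total. Each $\theta$ is a combination, with strictly positive coefficients, of a set $\Theta$ of at most $d$ unit vectors on extreme rays of one cone. Group the $\theta$ according to $\Theta$. Outside $D_\Theta$ the sign of $\langle\theta,x\rangle$ is determined by $\Theta$, and $\mu(D_\Theta)\le\varepsilon$ because $D_\Theta$ misses $\mathcal N$.\fin
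\end{remark}

\section{Proof of Theorem \ref{max}}\label{sec:p2}

We may assume $PH>0$. For $M\in(0,\infty]$ put $f^M:=f\one_{\{H\le M\}}$. For a finite interval $I\subset\N$ put $S_I(f):=\sum_{i\in I}(f(X_i)-Pf)$ and $S_I^M(f):=S_I(f^M)$. From $x\Psi_s(x)=\int_0^1(1\wedge (R/x))^{s-1}Q\,du$ we see that $0<\Psi_2\le\Psi_s<\infty$ and that
\begin{equation}\label{mono}
 x\Psi_s(x)\text{ is nonincreasing},\qquad x^2\Psi_s(x)\text{ is nondecreasing}.
\end{equation}

Section~\ref{aux1} deals with a single function. Section~\ref{aux2} shows that a maximum over $N$ functions costs only an arbitrarily small power of $N$. In Section~\ref{compl} we sort block sums by their size and apply (B) to a measure which charges only the blocks of a given size. The mass of this measure is controlled by the very probabilities we want to estimate. The outcome is a linear inequality for these probabilities in which the number of cells does not depend on $n$ or $x$.

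\subsection{Auxiliary results, Part I}\label{aux1}

Let $\alpha(\mathcal A,\mathcal B)\le\bar\alpha\le1$, and let $\xi$ and $\eta$ be bounded random variables, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. The covariance inequality of Rio \cite[Theorem 1.1]{R93} gives
\begin{equation}\label{cov}
 |\Cov(\xi,\eta)|\le4\int_0^{\bar\alpha}Q_\xi(u)Q_\eta(u)\,du\le4\bar\alpha\|\xi\|_\infty\|\eta\|_\infty.
\end{equation}
Taking for $\xi$ the sign of $\ex[\eta|\mathcal A]-\ex\eta$, we get
\begin{equation}\label{condexp}
 \ex\big|\ex[\eta|\mathcal A]-\ex\eta\big|\le4\bar\alpha\|\eta\|_\infty.
\end{equation}
We call random elements $W_1,\ldots,W_m$ \emph{$\bar\alpha$-separated} if
\[
 \alpha\big(\sigma(W_1,\ldots,W_j),\sigma(W_{j+1},\ldots,W_m)\big)\le\bar\alpha\qquad\text{for all }j<m.
\]
The three lemmas of this subsection are variants of the truncation, blocking and martingale arguments in \cite{R95,DM17}.

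\begin{lemma}\label{scalar}
Let $W_1,\ldots,W_m$ be $\bar\alpha$-separated real random variables with $|W_j|\le y$ and $\sum_j\ex W_j^2\le\sigma^2$. Let $W^*:=\max_{l\le m}|\sum_{j\le l}(W_j-\ex W_j)|$. Then, for $z>0$,
\[
 \ex[(W^*\wedge z)^2]\le8\sigma^2+8(m-1)\bar\alpha yz.
\]
\end{lemma}

\begin{proof}
Let $W_j':=\ex[W_j|W_1,\ldots,W_{j-1}]$, with $W_1':=\ex W_1$. Then $W^*\le\xi+\eta$, where $\xi:=\max_l|\sum_{j\le l}(W_j-W_j')|$ and $\eta:=\sum_{j\ge2}|W_j'-\ex W_j|$. Doob's inequality gives $\ex\xi^2\le4\sigma^2$, and \eqref{condexp} gives $\ex\eta\le4(m-1)\bar\alpha y$. Finally, $(W^*\wedge z)^2\le2\xi^2+2z\eta$.
\end{proof}

\begin{lemma}\label{q}
For every $x>0$ there is $q=q(x)\in\N$ such that
\[
 P\big(H\one_{\{H>x/q\}}\big)\le x\Psi_2(x)\qquad\text{and}\qquad a(q)\le2q\,\Psi_2(x).
\]
\end{lemma}

\begin{proof}
Let $q$ be the smallest positive integer with $a(q)\le P\{H>x/(q+1)\}$. It exists because $PH>0$ and $a(n)\to0$. We use \eqref{inv} and the inequality $x\Psi_2(x)\ge\int_0^1Q\one_{\{R>x\}}du$.

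If $Q(u)>x/q$, then $u<P\{H>x/q\}\le a(q-1)$, by the minimality of $q$ or because $a(0)=1$. So $\ell(u)\ge q$ and $R(u)>x$. This proves the first claim. If $u<a(q)$, then $\ell(u)\ge q+1$ and $Q(u)>x/(q+1)$, so again $R(u)>x$. Hence $x\Psi_2(x)\ge a(q)x/(q+1)$, which proves the second claim.
\end{proof}

Given $x>0$ and a finite interval $I\subset\N$, cut $I$ into consecutive blocks of length $q=q(x)$, the last one possibly shorter. Let $B_1,\ldots,B_m$ be either the odd-numbered or the even-numbered blocks. We call this an \emph{$x$-family} of $I$, and we ignore an empty family. The vectors $(X_i)_{i\in B_j}$, $j\le m$, are $a(q)$-separated. Since $m-1\le|I|/q$, we have
\begin{equation}\label{family}
 (m-1)\,a(q)\le2|I|\,\Psi_2(x).
\end{equation}

\begin{lemma}\label{single}
For every measurable $g$ with $|g|\le H$, every finite interval $I$ and every $x>0$,
\[
 \ex[S_I(g)^2\wedge x^2]\le600\,|I|\,x^2\Psi_2(x).
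\]
\end{lemma}

\begin{proof}
Let $q=q(x)$ and $g':=g\one_{\{H\le x/q\}}$. By Lemma~\ref{q},
\[
 \ex[S_I(g-g')^2\wedge x^2]\le x\,\ex|S_I(g-g')|\le2|I|x^2\Psi_2(x).
\]
For a block $B$ we have $|S_B(g')|\le2x$. By \eqref{cov} and \eqref{inv},
\[
 \ex S_B(g')^2\le8|B|\sum_{k=0}^{q-1}\int_0^{a(k)}\Big(Q\wedge\frac xq\Big)^2du=8|B|\int_0^1(\ell\wedge q)\Big(Q\wedge\frac xq\Big)^2du\le8|B|x^2\Psi_2(x).
\]
By Lemma~\ref{scalar} and \eqref{family}, each of the two $x$-families satisfies
\[
 \ex\Big[\Big(\sum_jS_{B_j}(g')\Big)^2\wedge x^2\Big]\le96\,|I|x^2\Psi_2(x).
\]
It remains to use $(t_1+t_2+t_3)^2\wedge x^2\le3\sum_i(t_i^2\wedge x^2)$.
\end{proof}

\subsection{Auxiliary results, Part II}\label{aux2}

The next lemma is a case of the covariance inequality for Hilbert space valued variables. Its derivation from Grothendieck's inequality goes back to Dehling and Philipp \cite{DP}.

\begin{lemma}\label{groth}
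Let $\Lambda,\Lambda'$ be random subsets of $\{1,\ldots,N\}$ with at most $b$ elements each, and let $\alpha(\sigma(\Lambda),\sigma(\Lambda'))\le\bar\alpha$. Then
\[
 \ex|\Lambda\cap\Lambda'|\le\sum_{c=1}^N\pr[c\in\Lambda]\,\pr[c\in\Lambda']+8\bar\alpha b.
\]
\end{lemma}

\begin{proof}
For sets $B,B'$ with at most $b$ elements, let
\[
 \gamma_{B,B'}:=\pr[\Lambda=B,\Lambda'=B']-\pr[\Lambda=B]\,\pr[\Lambda'=B'].
\]
By \eqref{cov}, $|\sum\gamma_{B,B'}s_Bt_{B'}|\le4\bar\alpha$ for all numbers $s_B,t_{B'}\in[-1,1]$. Grothendieck's inequality states that such a bound persists, up to a universal factor, when the products $s_Bt_{B'}$ are replaced by inner products of vectors in the unit ball of a real Hilbert space. The factor is less than $2$; see \cite{K}. The vectors $\one_B\in\R^N$ have Euclidean norm at most $\sqrt b$. Hence $\sum\gamma_{B,B'}\langle\one_B,\one_{B'}\rangle\le8\bar\alpha b$, which is the claim.
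\end{proof}

We combine this with a stopping argument in the spirit of Hoffmann-J{\o}rgensen \cite{HJ}, carried out for all coordinates at once.

\begin{lemma}\label{many}
Let $W_1,\ldots,W_m$ be $\bar\alpha$-separated random vectors in $\R^N$. Suppose that $|W_j(c)|\le y$ and $\sum_j\ex W_j(c)^2\le\sigma^2$ for every coordinate $c$, where $y>0$. Then, for all $k\in\N$ and $z\ge2y$,
\[
 \pr\Big[\max_{c\le N}\max_{l\le m}\Big|\sum_{j\le l}\big(W_j(c)-\ex W_j(c)\big)\Big|>2^{k+1}z\Big]\le64\,kN^{1/k}\Big(\frac{\sigma^2}{z^2}+\frac{(m-1)\bar\alpha y}{z}\Big).
\]
\end{lemma}

\begin{proof}
Denote the last bracket by $\rho$. Collect the vectors $W_j-\ex W_j$ in consecutive groups of size $\lfloor z/(2y)\rfloor\ge z/(4y)$, the last group possibly smaller. Let $\zeta_1,\ldots,\zeta_{m'}$ be the group sums. They are $\bar\alpha$-separated, and $(m'-1)\bar\alpha\le4\rho$. A sum over any part of one group has all coordinates bounded by $z$.

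An \emph{excursion} of the coordinate $c$ is an interval $J\subset\{1,\ldots,m'\}$ with $|\sum_{t\in J}\zeta_t(c)|>z$. If $c$ has an excursion, then one of its partial sums exceeds $z/2$ in absolute value. Lemma~\ref{scalar} and Markov's inequality thus give
\begin{equation}\label{exc}
 \pr[c\text{ has an excursion}]\le32\rho.
\end{equation}
For $i=0,\ldots,k$, let $\mathcal E_i$ be the random set of coordinates with at least $2^i$ disjoint excursions.

Suppose that $c\notin\mathcal E_k$. Read $\zeta_1(c),\zeta_2(c),\ldots$ from left to right, and end a piece whenever its sum first exceeds $z$ in absolute value. At most $2^k-1$ pieces are completed, and each has a sum of modulus at most $2z$. An unfinished piece and an unfinished group contribute at most $z$ each. So all centered partial sums of the $W_j(c)$ are bounded by $2^{k+1}z$. It therefore suffices to estimate $\pr[\mathcal E_k\ne\emptyset]$.

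Put $N_i:=N^{1-i/k}$, so that $|\mathcal E_0|\le N_0$ and $N_k=1$. By considering the largest $i\le k-1$ with $|\mathcal E_i|\le N_i$, we obtain
\begin{equation}\label{levels}
 \pr[\mathcal E_k\ne\emptyset]\le\sum_{i=0}^{k-1}\pr\big[|\mathcal E_i|\le N_i,\ |\mathcal E_{i+1}|\ge N_{i+1}\big].
\end{equation}
Fix $i$. Let $\tau_c$ be the first $t$ such that $c$ has $2^i$ disjoint excursions in $\{1,\ldots,t\}$, with $\tau_c:=\infty$ if there is no such $t$. For $1\le t<m'$ define two random sets.
\begin{itemize}
\item $\Lambda_t:=\{c:\tau_c=t\}$ if $|\{c:\tau_c\le t\}|\le N_i$, and $\Lambda_t:=\emptyset$ otherwise.
\item $\Lambda_t'$ is the set of all $c$ with $2^i$ disjoint excursions in $\{t+1,\ldots,m'\}$ if this set has at most $N_i$ elements, and $\Lambda'_t:=\emptyset$ otherwise.
\end{itemize}
Then $\Lambda_t$ is a function of $\zeta_1,\ldots,\zeta_t$, and $\Lambda_t'$ is a function of $\zeta_{t+1},\ldots,\zeta_{m'}$. We always have $\sum_t|\Lambda_t|\le N_i$ and $|\Lambda_t'|\le N_i$. By Lemma~\ref{groth} and \eqref{exc},
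\[
 \ex\sum_t|\Lambda_t\cap\Lambda_t'|\le32\rho\,\ex\sum_t|\Lambda_t|+8(m'-1)\bar\alpha N_i\le64\rho N_i.
\]
On the event $\{|\mathcal E_i|\le N_i\}$ the two size restrictions hold for every $t$. On this event each $c\in\mathcal E_{i+1}$ thus belongs to $\Lambda_t\cap\Lambda_t'$ for $t=\tau_c$, and so $|\mathcal E_{i+1}|\le\sum_t|\Lambda_t\cap\Lambda_t'|$. By Markov's inequality, each summand in \eqref{levels} is at most $64\rho N_i/N_{i+1}=64\rho N^{1/k}$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{max}}\label{compl}

For $x>0$ define
\[
 \lambda(x):=\sup_{M\in(0,\infty]}\ \sup_I\ \frac1{|I|}\,\pr\Big[\max_J\|S_J^M\|>x\Big],
\]
where $I$ runs through the nonempty finite intervals of $\N$ and $J$ through the initial segments of $I$. We shall prove $\lambda\le C\Psi_s$. Markov's inequality gives the a priori bound
\begin{equation}\label{apriori}
 \lambda(x)\le2PH/x.
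\end{equation}
Put $\delta:=(2-s)/4\in(0,\frac14)$ and $k:=\lceil8v/\delta\rceil$. Let $\varepsilon\in(0,1]$ be a parameter, to be fixed in Step~4. The constants $C_1,C_2,L\ge1$ below depend only on $A,v,s$. In particular they do not depend on $\varepsilon$.

\medskip
\emph{Step 1.} Fix $x$, $M$ and $I$, and let $n:=|I|$, $q:=q(x)$ and $M':=M\wedge(x/q)$. We have $|f^M-f^{M'}|\le H\one_{\{H>x/q\}}$ for all $f\in\G$. Lemma~\ref{q} and Markov's inequality give
\begin{equation}\label{tail}
 \pr\Big[\max_J\|S_J^M-S_J^{M'}\|>x\Big]\le2n\Psi_2(x).
\end{equation}
Let $B_1,\ldots,B_m$ be one of the two $x$-families of $I$, and put $V_j:=S_{B_j}^{M'}$. Then $\|V_j\|\le2x$. For $h=0,1,\ldots$ set
\[
 x_h:=2^{-h}x,\qquad\Gamma_{j,h}:=\{x_h<\|V_j\|\le2x_h\},\qquad W_{j,h}:=V_j\one_{\Gamma_{j,h}}.
\]
By the definition of $\lambda$,
\begin{equation}\label{mass}
 \sum_j\pr[\Gamma_{j,h}]\le n\lambda(x_h).
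\end{equation}
For each $f$ we have $V_j(f)=\sum_hW_{j,h}(f)$ and $\sum_h\ex W_{j,h}(f)=\ex V_j(f)=0$. Consequently
\begin{equation}\label{sumZ}
 \max_{l\le m}\Big\|\sum_{j\le l}V_j\Big\|\le\sum_{h\ge0}Z_h,\qquad\text{where }Z_h:=\max_{l\le m}\Big\|\sum_{j\le l}(W_{j,h}-\ex W_{j,h})\Big\|.
\end{equation}

\emph{Step 2.} Fix $h$. Define a finite measure $\mu_h$ on $E$ by
\[
 \mu_hg:=\sum_{j=1}^m\ex\Big[\one_{\Gamma_{j,h}}\sum_{i\in B_j}\big(g^{M'}(X_i)+Pg^{M'}\big)\Big],\qquad g\ge0.
\]
By \eqref{mass} and $qM'\le x$, we have $\mu_hH\le2xn\lambda(x_h)$. Apply (B) to $\mu_h$ with precision $\varepsilon_h:=2^{-8h}\varepsilon$. This gives at most $A\varepsilon_h^{-v}$ cells $\G_c$. Pick $f_c\in\G_c$ and put
\[
 D_j(c):=\sup_{f\in\G_c}|W_{j,h}(f)-W_{j,h}(f_c)|,\qquad d_h:=2\varepsilon_hxn\lambda(x_h).
\]
Then $0\le D_j(c)\le4x_h$ and $\sum_j\ex D_j(c)\le\mu_h(\sup_{f\in\G_c}|f-f_c|)\le d_h$. It follows that
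\begin{equation}\label{discr}
 Z_h\le\max_{c,l}\Big|\sum_{j\le l}\big(W_{j,h}(f_c)-\ex W_{j,h}(f_c)\big)\Big|+\max_{c,l}\Big|\sum_{j\le l}\big(D_j(c)-\ex D_j(c)\big)\Big|+2d_h.
\end{equation}
For the second moments we have $\sum_j\ex D_j(c)^2\le4x_hd_h$. Moreover $W_{j,h}(f_c)^2\le4(V_j(f_c)^2\wedge x_h^2)$, so Lemma~\ref{single} at level $x_h$ gives
\[
 \sum_j\ex W_{j,h}(f_c)^2\le2400\,n\int_0^1(R\wedge x_h)\,Q\,du\le2400\,n\,2^{-4\delta h}x^2\Psi_s(x).
\]
The last step uses $R\wedge x_h\le x_h^{2-s}(R\wedge x)^{s-1}$.

The vector $(W_{j,h}(f_c),D_j(c))_c$ is a function of $(X_i)_{i\in B_j}$ and has at most $2A\varepsilon_h^{-v}$ coordinates. We apply Lemma~\ref{many} to these vectors, with $\bar\alpha=a(q)$, $y=4x_h$ and $z=z_h:=8\cdot2^{-\delta h}x\ge2y$. By \eqref{family} and $1-\delta\ge2\delta$,
\[
 (m-1)\,a(q)\,y/z_h\le n\,2^{-2\delta h}\Psi_s(x).
\]
If $d_h\le z_h$, then \eqref{discr} and Lemma~\ref{many} yield
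\begin{equation}\label{Zh}
 \pr[Z_h>2^{k+3}z_h]\le C_1\varepsilon_h^{-v/k}\Big(n\,2^{-2\delta h}\Psi_s(x)+\frac{d_h}{z_h}\Big).
\end{equation}
If $d_h>z_h$, the right-hand side exceeds $1$, so \eqref{Zh} holds in this case too.

\medskip
\emph{Step 3.} We have $d_h/z_h\le\varepsilon_h2^{\delta h}n\lambda(x_h)$. Since $v/k\le\delta/8\le\frac12$,
\[
 \varepsilon_h^{-v/k}\le\varepsilon^{-1/2}2^{\delta h}\qquad\text{and}\qquad\varepsilon_h^{1-v/k}2^{\delta h}\le\varepsilon^{1/2}8^{-h}.
\]
So the right-hand side of \eqref{Zh} is at most
\[
 C_1n\big(\varepsilon^{-1/2}2^{-\delta h}\Psi_s(x)+\varepsilon^{1/2}8^{-h}\lambda(x_h)\big).
\]
An initial segment $J$ of $I$ consists of the first few blocks of each of the two $x$-families, together with a part of one further block. That part contributes at most $2x$ to $\|S_J^{M'}\|$. Suppose that the event in \eqref{tail} does not occur, and that the event in \eqref{Zh} occurs for no $h$ and for neither family. Then \eqref{sumZ} gives
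\[
 \max_J\|S_J^M\|\le3x+2\sum_{h\ge0}2^{k+3}z_h=Lx,\qquad L:=3+\frac{2^{k+7}}{1-2^{-\delta}}.
\]
We add the exceptional probabilities, divide by $n$, and take the supremum over $M$ and $I$. This gives, for all $x>0$,
\begin{equation}\label{rec}
 \lambda(Lx)\le C_2\,\varepsilon^{-1/2}\Psi_s(x)+C_2\,\varepsilon^{1/2}\sum_{h\ge0}8^{-h}\lambda(2^{-h}x).
\end{equation}

\emph{Step 4.} Fix $\bar x>0$ and let $\kappa:=\sup_{0<x\le\bar x}\lambda(x)/\Psi_s(x)$. By \eqref{apriori} and \eqref{mono},
\[
 \kappa\le\frac{2PH}{\bar x\,\Psi_s(\bar x)}<\infty.
\]
By \eqref{mono} we also have $\Psi_s(2^{-h}x)\le4^h\Psi_s(x)$ and $\Psi_s(x)\le L^2\Psi_s(Lx)$. Using \eqref{rec} for all $x\le\bar x/L$, we find
\[
 \kappa\le C_2L^2\big(\varepsilon^{-1/2}+2\varepsilon^{1/2}\kappa\big).
\]
The choice $\varepsilon:=(4C_2L^2)^{-2}$ gives $\kappa\le8C_2^2L^4$. This bound does not depend on $\bar x$, so $\lambda\le8C_2^2L^4\,\Psi_s$ on $(0,\infty)$. Taking $M=\infty$ and $I=\{1,\ldots,n\}$ in the definition of $\lambda$ proves Theorem~\ref{max}.\qed

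\section{Proof of Theorem \ref{test}}\label{sec:p3}

Admissibility implies $t\psi(x)\le\psi(tx)\le t^2\psi(x)$ for $t\ge1$. It also implies $b_{2n}\le2b_n$ and $b_n=o(n)$.

\subsection{Proof of part (i)}

Since $\psi(R)/\ell\ge\psi(Q)$, the assumption $\mathcal I_\psi<\infty$ implies $PH<\infty$. Let $s:=(p_2+2)/2$. For $x>0$ and every $u$ with $R=R(u)>0$,
\[
 \psi(x)\,x^{-s}(R\wedge x)^{s-1}Q\le\frac{\psi(R)}{\ell}\cdot
 \begin{cases}(x/R)^{p_1-1},&x\le R,\\(R/x)^{s-p_2},&x>R.\end{cases}
\]
Summing over $x=2^j$ and integrating over $u$, we obtain
\begin{equation}\label{dyadic}
 \sum_{j\in\Z}\psi(2^j)\Psi_s(2^j)\le C'\,\mathcal I_\psi,
\end{equation}
where $C'$ depends only on $p_1,p_2$. The moment bound follows from Theorem~\ref{max}, \eqref{dyadic} and
\[
 \ex[\psi(S_n^*)]\le\sum_{j\in\Z}4\psi(2^j)\,\pr[S_n^*>2^j].
\]
Now let $\varepsilon\in(0,1)$ and $n_j:=\lfloor\psi(2^{j+1})\rfloor$. By Theorem~\ref{max} and \eqref{mono}, for all large $j$,
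\[
 \pr[S_{n_j}^*>\varepsilon2^j]\le4C\varepsilon^{-2}\psi(2^j)\Psi_s(2^j).
\]
By \eqref{dyadic} and the Borel--Cantelli lemma, almost surely $S_{n_j}^*\le\varepsilon2^j$ for all large $j$. If $2^j\le b_n<2^{j+1}$, then $n\le n_j$. Hence almost surely $S_n^*\le\varepsilon b_n$ for all large $n$.\qed

\subsection{Proof of part (ii)}

We construct a sequence which occasionally repeats one value for a long time. This mechanism is familiar from the counterexamples in \cite{DMR,R95}. Here the runs are started independently of each other and may overlap, which makes it possible to respect an arbitrary rate.

\medskip
\emph{Step 1.} By the randomized quantile transformation there is a pair $(U,Y)$ such that $U$ is uniform on $(0,1)$, $Y$ has law $P$, and $H(Y)=Q(U)$ a.s. Given $(U,Y)$, let $L$ equal $\ell(U)$ with probability $1/(2\ell(U))$, and let $L=0$ otherwise. Let $(U_i,Y_i,L_i)$, $i\in\Z$, be independent copies of $(U,Y,L)$.

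We say that $i$ \emph{covers} $t$ if $i\le t<i+L_i$. For every measurable $B\subset E$,
\begin{equation}\label{cover}
 \sum_{i\le t}\pr[i\text{ covers }t,\ Y_i\in B]=\ex[L\one_B(Y)]=\tfrac12P(B).
\end{equation}
In particular, almost surely each $t$ is covered by only finitely many indices. If $t$ is covered, set $X_t:=Y_i$ for the smallest $i$ that covers $t$. By \eqref{cover}, the measure $\nu(B):=\pr[t\text{ is covered},\,X_t\in B]$ satisfies $\nu\le P/2$. If $t$ is not covered, set $X_t:=Y_t'$, where the $Y_t'$ are i.i.d.\ with law $(P-\nu)/(1-\nu(E))$ and independent of everything else. Then $(X_t)$ is strictly stationary with marginal $P$.

\medskip
\emph{Step 2.} Fix $k,n\in\N$. For $t\ge k+n$ define $\widetilde X_t$ in the same way as $X_t$, but ignoring all indices $i\le k$. The sequence $(\widetilde X_t)_{t\ge k+n}$ is independent of $(X_t)_{t\le k}$. It coincides with $(X_t)_{t\ge k+n}$ unless some $i\le k$ covers $k+n$. The probability of this event is at most
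\[
 \sum_{j\ge n}\pr[L>j]\le\ex[L\one_{\{L>n\}}]=\tfrac12\,\pr[\ell(U)>n]=\tfrac12\,a(n).
\]
Hence $\alpha(n)\le a(n)$.

\medskip
\emph{Step 3.} Choose $u_0\in(0,1)$ with $Q(u_0)>0$. The integrand of $\mathcal I_\psi$ is bounded on $[u_0,1)$, so its integral over $(0,u_0)$ is infinite. Fix $K\in\N$, and for $i\in\N$ let
\[
 G_i:=\{L_i>0,\ U_i<u_0,\ R(U_i)>Kb_i\},\qquad G_i':=\{\text{no }j<i\text{ covers }i\}.
\]
The probabilities $\pr[G_i]$ are nonincreasing in $i$, and
\[
 \sum_{i\ge1}\pr[G_i]=\int_0^{u_0}\frac{|\{i\in\N:i<\psi(R/K)\}|}{2\ell}\,du\ge\int_0^{u_0}\frac{K^{-2}\psi(R)-1}{2\ell}\,du=\infty.
\]
By \eqref{cover} we have $\pr[G_i']\ge\frac12$. The ergodic theorem, applied to the i.i.d.\ sequence $(L_i)$, shows that almost surely the events $G_i'$ occur with asymptotic frequency at least $\frac12$. Summation by parts then gives $\sum_i\pr[G_i]\one_{G_i'}=\infty$ a.s. The $i$th term of this series is the conditional probability of $G_i\cap G_i'$ given $(U_j,Y_j,L_j)_{j<i}$. By L\'evy's conditional Borel--Cantelli lemma, almost surely $G_i\cap G_i'$ occurs for infinitely many $i$.

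On $G_i\cap G_i'$ we have $X_t=Y_i$ for $i\le t<i+\ell(U_i)$. With $w:=\ell(U_i)\wedge i$ it follows that
\[
 \|S_{i+w-1}-S_{i-1}\|\ge c_0\,w\,Q(U_i)\ge c_0\min\{Kb_i,\ i\,Q(u_0)\}.
\]
For large $i$ the minimum equals $Kb_i$. Both $b_{i-1}$ and $b_{i+w-1}$ are at most $b_{2i}\le2b_i$. Therefore $\limsup_n\|S_n\|/b_n\ge c_0K/4$ a.s. The sequence $(X_t)$ does not depend on $K$, so letting $K\to\infty$ proves part (ii).\qed

\end{document}
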